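# A Short Proof of Convergence to the Optimal Value for Diagonal Proximal Iterations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of Peypouquet's theorem that the values $f_n(x_n)$ along an inexact diagonal proximal sequence tend to $\inf f$, together with its three estimates on the trajectory. The stepsizes are nonsummable, the errors and the increases of the $f_n$ are summable, and the approximation satisfies an upper and a lower asymptotic bound. The lower bound is tacit in the original, and we show that it is necessary. The proof uses a single telescoping sum and carries over to normed spaces.

## Introduction

Let $H$ be a real Hilbert space and let $f:H\to\mathbf R\cup\{+\infty\}$ be a proper function. It is approximated by proper, lower-semicontinuous convex functions $f_n$, all having the same domain $D$, and we suppose that
$$f^*:=\inf_H f=\inf_D f\in[-\infty,\infty).$$
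Given $x_0\in H$, stepsizes $\lambda_k>0$ and tolerances $\varepsilon_k\ge0$, an *inexact diagonal proximal sequence* consists of points $x_k\in D$, $k\geq1$, such that $y_k:=(x_{k-1}-x_k)/\lambda_k$ is an $\varepsilon_k$-subgradient of $f_k$ at $x_k$. In other words,
$$f_k(x_k)\le f_k(u)+\langle y_k,x_k-u\rangle+\varepsilon_k\qquad\text{for all }u\in D. \tag{1}$$
Throughout, $\sigma_n=\lambda_1+\dots+\lambda_n$ tends to infinity.

The exact method with a fixed function goes back to Martinet [8] and Rockafellar [11], and its values were studied by Güler [6]. For varying functions see [1] and [7]. The main result of Peypouquet [9, Proposition 1.5] gives $f_n(x_n)\to f^*$ under the hypotheses recalled in Section 1, which require neither minimizers nor coerciveness. When $f^*$ is finite, it also gives three estimates on the trajectory.

The proof in [9] follows the pattern of [6]. It sums an inequality for $\|x_k-u\|^2$, sums the descent inequality with weights $\sigma_{k-1}$, and combines the two. Convergence of the values is obtained first, and the trajectory estimates are deduced from it. The shortest earlier argument that we know omits the weights, but still telescopes both the values and the squared distances. For a fixed function, see [5] and the proof of [4, Theorem 3.5].

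We reverse the order of deduction, which makes the inequality for squared distances unnecessary. Unless the values tend to $-\infty$, descent alone gives all three trajectory estimates. Two of them say that $\sigma_k\|y_k\|^2$ and $\|x_k\|^2/\sigma_k$ tend to zero on average. These two quantities control the inner product in (1), so the convergence of the values follows at once.

The ingredients are classical. Bounding a displacement by the dissipated energy through the Cauchy–Schwarz inequality is standard for minimizing movements [2]. Richtárik and Qian [10, Theorem 3.1 and Corollary 3.2] also obtain convergence in value from a bound on the distance travelled, without Fejér monotonicity. They treat a fixed smooth convex function in finite dimensions, with steps of prescribed radii. Our contribution is the deduction of the theorem of [9] from its own trajectory estimates.

Section 1 contains the complete proof. Section 2 recovers the rate estimate of [9], with $o$ in place of $\mathcal O$, when a minimizer exists and the errors decay faster. Section 3 extends the proof of Section 1 to normed spaces and to uniformly equivalent variable metrics.

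## 1. Convergence of the values

For a real sequence $\{z_n\}$ write $\overline{z_n}=\sigma_n^{-1}\sum_{k=1}^n\lambda_kz_k$. Since $\sigma_n\to\infty$, averaging preserves limits and does not increase upper limits. Our only lemma does not involve the functions $f_n$.

**Lemma 1.1.** *If $\sum\lambda_k\|y_k\|^2<\infty$, then $\overline{\sigma_n\|y_n\|^2}\to0$ and $\|x_n\|^2/\sigma_n\to0$.*

**Proof.** Let $E_m=\sum_{k>m}\lambda_k\|y_k\|^2$. For $n>m$, the monotonicity of $\{\sigma_k\}$ and the Cauchy–Schwarz inequality give, respectively,
$$\sum_{k=m+1}^n\lambda_k\sigma_k\|y_k\|^2\le\sigma_nE_m,\qquad \|x_n-x_m\|^2\le\Big(\sum_{k=m+1}^n\lambda_k\|y_k\|\Big)^2\le\sigma_nE_m.$$
Divide by $\sigma_n$ and let $n\to\infty$ with $m$ fixed. Both sequences in the statement have upper limit at most $E_m$, and $E_m\to0$. □

For $r>0$, let $\mathcal S_r$ be the set of $u\in D$ with $f(u)\le f^*+r$ if $f^*$ is finite, and with $f(u)\le-r$ if $f^*=-\infty$. In both cases $\inf_{\mathcal S_r}f=f^*$. The hypotheses of [9] are the following.

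**Hypothesis $\mathbf H_1$:** For some $r>0$, every $u\in\mathcal S_r$ satisfies $\limsup_n\overline{f_n(u)}\le f(u)$.

**Hypothesis $\mathbf H_2$:** There are numbers $a_n\ge0$ such that $f_n\le f_{n-1}+a_{n-1}$ for all $n\ge2$, on a set $K$ that contains the trajectory.

Both bound $f_n$ only from above. The first inequality in [9, (6)] also uses, tacitly, that the approximation does not fall below the optimal value in the limit. We make this explicit.

**Hypothesis $\mathbf H_0$:** Every $u\in D$ satisfies $\limsup_n f_n(u)\ge f^*$.

It holds, for instance, if $f_n\to f$ pointwise on $D$, if $f_n\ge f$, or if $f^*=-\infty$. The next result contains [9, Proposition 1.5]. It also shows that $\mathbf H_0$ is necessary for the conclusion of that proposition, so no generality is lost by stating it.

**Proposition 1.2.** *Let $\mathbf H_1$ and $\mathbf H_2$ hold, with $\{a_n\},\{\varepsilon_n\}\in\ell^1$. Then $f_n(x_n)$ has a limit $L\in[-\infty,f^*]$, and $L=f^*$ if and only if $\mathbf H_0$ holds. Whenever $L>-\infty$, and in particular when $\mathbf H_0$ holds and $f^*>-\infty$, we have*
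$$i)\ \lim_{n\to\infty}\overline{\sigma_n\|y_n\|^2}=0;\qquad ii)\ \lim_{n\to\infty}\frac{\|x_n\|^2}{\sigma_n}=0;\qquad iii)\ \sum_{k=1}^\infty\lambda_k\|y_k\|^2<\infty.$$

**Proof.** Put $w_n=f_n(x_n)+\sum_{k>n}(a_{k-1}+\varepsilon_k)$. Inequality (1) at $u=x_{k-1}$, followed by $\mathbf H_2$, gives
$$\lambda_k\|y_k\|^2=\langle y_k,x_{k-1}-x_k\rangle\le w_{k-1}-w_k\qquad(k\ge2). \tag{2}$$
So $w_n$ decreases to some $L\ge-\infty$, and $f_n(x_n)\to L$. If $L$ is finite, summing (2) proves *iii)*, and Lemma 1.1 proves *i)* and *ii)*.

Fix $u\in D$. By (1) and the inequality $st\le \sigma_ks^2+t^2/\sigma_k$,
$$f_k(x_k)\le f_k(u)+\sigma_k\|y_k\|^2+\frac{\|x_k-u\|^2}{\sigma_k}+\varepsilon_k.$$
If $L$ is finite, the averages of the last three terms tend to zero, by *i)*, *ii)* and $\varepsilon_k\to0$. Therefore
$$L\le\limsup_{n\to\infty}\overline{f_n(u)}, \tag{3}$$
which is also true if $L=-\infty$. By $\mathbf H_1$ we get $L\le\inf_{\mathcal S_r}f=f^*$.

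Finally, if $\mathbf H_0$ holds, then iterating $\mathbf H_2$ at the point $x_n$ gives
$$f^*\le\limsup_{m\to\infty}f_m(x_n)\le f_n(x_n)+\sum_{k\ge n}a_k\le w_n, \tag{4}$$
so $L=f^*$. Conversely, if $L=f^*$, then (3) implies $\mathbf H_0$. □

**Remark 1.3.** Without $\mathbf H_0$, all four conclusions of [9, Proposition 1.5] can fail. On $H=\mathbf R$ take $f\equiv0$, $f_n(x)=x-n$, $\lambda_n=1$, $a_n=\varepsilon_n=0$ and $x_0=0$. Hypotheses $\mathbf H_1$ and $\mathbf H_2$ hold and $f^*=0$. However, $y_n=1$, $x_n=-n$ and $f_n(x_n)=-2n$. □

## 2. The rate of convergence

The monotone sequence $\{w_n\}$ also gives a short proof of [9, Proposition 2.1], whose rate is $\mathcal O(1/\sigma_n)$ and whose proof uses the same tacit lower bound. For this result we do use the classical identity for squared distances. We combine it with the weighted form of Olivier's theorem [4, Lemma 1.2], as is done for a fixed function in [4, Theorem 3.5].

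**Proposition 2.1.** *Let $\mathbf H_0$ and $\mathbf H_2$ hold, with $\sum\sigma_k(a_k+\varepsilon_k)<\infty$. Suppose that $f$ has a minimizer $x^*\in D$ such that $\overline{f_n(x^*)}-f^*\le C/\sigma_n$ for some constant $C$ and all $n$. Then $\{x_n\}$ is bounded, $\sum\lambda_k\sigma_k\|y_k\|^2<\infty$, and $|f_n(x_n)-f^*|=o(1/\sigma_n)$.*

**Proof.** The sequences $\{a_n\}$ and $\{\varepsilon_n\}$ are summable. Inequalities (2) and (4) did not use $\mathbf H_1$, so they hold here. Hence $g_n=w_n-f^*$ and $R_n=w_n-f_n(x_n)$ are nonnegative and nonincreasing. Exchanging the order of summation,
$$\sum_{n\ge1}\lambda_nR_n=\sum_{k\ge2}\sigma_{k-1}(a_{k-1}+\varepsilon_k)<\infty.$$
Multiply (1), at $u=x^*$, by $2\lambda_k$ and use
$$2\lambda_k\langle y_k,x_k-x^*\rangle=\|x_{k-1}-x^*\|^2-\|x_k-x^*\|^2-\lambda_k^2\|y_k\|^2.$$
Summation gives
$$\|x_n-x^*\|^2+\sum_{k=1}^n\big(2\lambda_kg_k+\lambda_k^2\|y_k\|^2\big)\le\|x_0-x^*\|^2+2C+2\sum_{k=1}^\infty\lambda_k(R_k+\varepsilon_k)<\infty.$$
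Thus $\{x_n\}$ is bounded, and both $\sum\lambda_kg_k$ and $\sum\lambda_k^2\|y_k\|^2$ converge. By (2) and (4), $\sum_{k>n}\lambda_k\|y_k\|^2\le g_n$. Since $\sigma_k=\lambda_k+\sum_{n<k}\lambda_n$, it follows that
$$\sum_{k\ge1}\lambda_k\sigma_k\|y_k\|^2\le\sum_{k\ge1}\lambda_k^2\|y_k\|^2+\sum_{n\ge1}\lambda_ng_n<\infty.$$

The sequence $z_n=g_n+R_n$ dominates $|f_n(x_n)-f^*|$, is nonincreasing, and satisfies $\sum\lambda_nz_n<\infty$. In particular $z_n\to0$. For $n>m$ we have $\sigma_nz_n\le\sigma_mz_n+\sum_{k>m}\lambda_kz_k$. Letting $n\to\infty$ and then $m\to\infty$ gives $\sigma_nz_n\to0$. □

## 3. Other norms and variable metrics

The proof of Proposition 1.2 never expands the square of a norm, so it does not depend on the Hilbert structure.

**Proposition 3.1.** *Replace $H$ by a real normed space $X$. Let $x_k\in D$ and $y_k\in X^*$ satisfy (1). In place of $\lambda_ky_k=x_{k-1}-x_k$, assume that for some $c>0$ and all $k\ge1$,*
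$$\langle y_k,x_{k-1}-x_k\rangle\ge c\,\max\Big\{\lambda_k\|y_k\|^2,\ \frac{\|x_{k-1}-x_k\|^2}{\lambda_k}\Big\}, \tag{5}$$
*where $\|y_k\|$ is the dual norm. Then Proposition 1.2 remains true.*

**Proof.** The inequality $\langle y_k,x_{k-1}-x_k\rangle\le w_{k-1}-w_k$ in (2) still holds, and its left side is nonnegative by (5). Thus $w_n$ decreases to some $L$. If $L$ is finite, then *iii)* follows from (5). Moreover, the two bounds in the proof of Lemma 1.1 hold for $m\geq1$ with $E_m=(w_m-L)/c$. For the second one, use
$$\|x_n-x_m\|^2\le\sigma_n\sum_{k=m+1}^n\frac{\|x_{k-1}-x_k\|^2}{\lambda_k}.$$
This gives *i)* and *ii)*. The rest of the proof is unchanged. □

**Example 3.2.** Condition (5) holds with $c=1$ when $\lambda_ky_k\in J(x_{k-1}-x_k)$, where $J$ is the normalized duality map of $X$. This covers proximal steps with the penalty $\|x-x_{k-1}\|^2/(2\lambda_k)$ in any norm, whenever they exist.

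In a Hilbert space, consider variable metric steps (cf. [3]) given by $\lambda_ky_k=M_k(x_{k-1}-x_k)$. Suppose that the $M_k$ are self-adjoint and that $\alpha I\le M_k\le\beta I$ for fixed $0<\alpha\le\beta$. Then $\alpha\|d\|^2\le\langle M_kd,d\rangle$ and $\|M_kd\|^2\le\beta\langle M_kd,d\rangle$ for every $d$, so (5) holds with $c=\min\{\alpha,1/\beta\}$. No relation between successive metrics is required. □

## References

[1] P. Alart, B. Lemaire: Penalization in non-classical convex programming via variational convergence, Math. Program., Ser. A 51 (1991) 307–331.

[2] L. Ambrosio, N. Gigli, G. Savaré: Gradient Flows in Metric Spaces and in the Space of Probability Measures, Birkhäuser, Basel (2005).

[3] J. F. Bonnans, J. Ch. Gilbert, C. Lemaréchal, C. A. Sagastizábal: A family of variable metric proximal methods, Math. Program. 68 (1995) 15–47.

[4] P. L. Combettes, J. I. Madariaga: Almost supermartingale extensions of Olivier's theorem, arXiv:2607.02489 (2026).

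[5] R. Correa, C. Lemaréchal: Convergence of some algorithms for convex minimization, Math. Program. 62 (1993) 261–275.

[6] O. Güler: On the convergence of the proximal point algorithm for convex minimization, SIAM J. Control Optimization 29 (1991) 403–419.

[7] B. Lemaire: About the convergence of the proximal method, in: Advances in Optimization (Lambrecht, 1991), Lect. Notes Econ. Math. Syst. 382, Springer, Berlin (1992) 39–51.

[8] B. Martinet: Régularisation d'inéquations variationnelles par approximations successives, Rev. Franç. Inform. Rech. Opér., Sér. R-3 4 (1970) 154–158.

[9] J. Peypouquet: Asymptotic convergence to the optimal value of diagonal proximal iterations in convex minimization, J. Convex Analysis 16 (2009) 277–286.

[10] P. Richtárik, X. Qian: Broximal gradient descent in general norms: convergence without Fejér monotonicity, arXiv:2611.24645 (2026).

[11] R. T. Rockafellar: Monotone operators and the proximal point algorithm, SIAM J. Control Optimization 14 (1976) 877–898.
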